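# Private Errors and the Dispersal of Crowds in a Competing Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ agents who play the Minority Game with unreliable signals. With random strategies, a fixed number of signals and two random channels shared by all agents, the attendance imbalance is of order $N$. We prove that errors private to each agent, at any fixed positive rate, reduce it to order $\sqrt N$, provided that they can reverse every recommendation and that the strategies have no larger built-in bias. This concerns the long-time mean absolute imbalance for the step payoff and the root mean square for the linear payoff. It holds for any number of strategies and of signals, endogenous or exogenous. We then take two random strategies per agent, a fixed number of random exogenous signals, a bounded payoff, and independent reversals of probability $\epsilon$. For large $N$, and then long times on the scale $N$, we derive an exact relation between fluctuation and response. For a linear payoff with a cutoff, the correspondingly truncated volatility per agent tends to $1-(1-2\epsilon)^2/2$ as the cutoff grows. For rare errors this is half the coin-tossing value.

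## I. Introduction

In the Minority Game (MG) [1], agents respond to a signal with their most successful strategies, and the smaller side wins. When the signals are few, many agents change strategy together and overshoot. The variance of the attendance, or *volatility*, is then of order $N^2$, whereas coin tossing gives $N$ [2,3].

Lee and Wong [4] asked how such a population withstands errors in its information. They fed the two strategies of every agent from two occasionally mismatched channels. For two signals they found four attractors, and they traced this stability to antipersistence. They closed by proposing more channels, and reception of errors that varies between agents. We take up this proposal by letting each agent make its own errors.

Decision noise [5,6] and diverse initial preferences [7] are known to weaken crowds, by an amount that depends on their strength. Simulations show that common information matters for coordination [8], and that agents gain by playing and keeping score only at random times [9]. The closest theory is that of Marsili and Challet [10]. Within a diffusion approximation, they attribute crowding to the confinement of the scores to a subspace spanned by the common signals. If the resulting correlations are dropped, their volatility formula gives $N/2$ for a symmetric population with few signals.

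Private errors break this confinement. Theorem 1 shows that they restore fluctuations of order $\sqrt N$, if they reach every strategy and the built-in bias is at most of that order. Theorem 2 treats two strategies, a fixed set of exogenous signals and bounded payoffs. It leads to the truncated volatility $N/2$ in the limit of rare errors. Both theorems concern the actual discrete game, in which agents always use their best strategy.

Several ideas in the proofs come from elsewhere. Measuring losses by changes of the leading strategy is standard in online learning [11], and Ref. [12] shows that random-walk perturbations make such changes rare for a single learner. Our difficulty is that the errors also enter the decisions, and so feed back into everybody's payoffs. Lemma 1 is related in spirit to results on the small influence of individuals on a noisy public outcome [13]. We also borrow the forward and backward martingale description of local time [14], exponential replacement estimates from hydrodynamic limits [15], and synchronous coupling [16].

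## II. The Minority Game with Private Errors

An odd number $N\ge3$ of agents make decisions $\pm1$ at times $t=0,1,\dots$. Agent $i$ holds $s\ge2$ strategies, which are tables $\alpha_{ij}\in\{\pm1\}^D$. Given the signal $\mu(t)\in\{1,\dots,D\}$, strategy $j$ makes a recommendation $a_{ij}(t)=\pm1$. Without errors this is $\alpha_{ij}^{\mu(t)}$.

Each agent follows the strategy with the highest cumulative payoff $U_{ij}(t)$, breaking ties by a fresh uniformly random priority order. The attendance $A(t)$ is the sum of the decisions. As in Ref. [4], a strategy is scored on the recommendation it actually made:
$$U_{ij}(t+1)=U_{ij}(t)-w_t\,a_{ij}(t),\qquad U_{ij}(0)=0. \tag{1}$$
The *step payoff* is $w_t=\operatorname{sgn}A(t)$ and the *linear payoff* is $w_t=A(t)$. The signal may be any function of the past attendances and an external random input $\omega$. This covers endogenous and exogenous signals.

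To define *private errors*, take for each $i,\mu,t$ a random vector $a_i^\mu(t)\in\{\pm1\}^s$ whose law does not depend on $t$, and put $a_i(t)=a_i^{\mu(t)}(t)$. These vectors, the priority orders and $\omega$ are all independent. We assume that each entry of $a_i^\mu(t)$ takes each sign with probability at least $\epsilon_i>0$, where
$$\frac1N\sum_i\epsilon_i^{-2}\le\epsilon^{-2}. \tag{2}$$
In particular $\epsilon\le1/2$. There are two main examples.

* *Misread signals.* With probability $p$, the signal is replaced by a uniformly random one, independently for each agent or for each strategy. If no table is constant, (2) holds with $\epsilon=p/D$.
* *Independent reversals.* Each recommendation is reversed independently with probability $\epsilon$. For tables with $D/2$ entries of each sign, this is the same as misreading by each strategy with $p=2\epsilon$.

We write $\langle f\rangle=T^{-1}\sum_{t<T}\mathbb Ef(t)$, with the tables held fixed. The built-in bias $H_0$ is defined by
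$$\Omega(t)=\frac1s\sum_{i,j}a_{ij}(t),\qquad \Omega^\mu=\frac1s\sum_{i,j}\mathbb E\,a_{ij}^\mu(t),\qquad H_0=\big\langle(\Omega^{\mu(t)})^2\big\rangle . \tag{3}$$
Independence of the agents' errors gives $\langle\Omega(t)^2\rangle\le N+H_0$.

A population is *symmetric* if its tables are drawn independently from a fixed law invariant under $\alpha\mapsto-\alpha$, such as the usual uniform law. In both examples $\Omega^\mu$ is then a sum of $N$ independent centered terms in $[-1,1]$. The mean of $H_0$ over the tables is therefore at most $N$ for exogenous signals. For arbitrary signals it is $O(N\ln 2D)$, by Hoeffding's inequality.

## III. Analytical Results

We first note that shared errors do not remove the crowds.

**Proposition.** *Take a symmetric population with $s=2$, fixed $D$, and a payoff with $w_t\neq0$. Instead of private errors, let all first strategies read $\mu_1(t)$ and all second strategies read $\mu_2(t)$. Let these pairs be drawn independently in time from a fixed law. Then there is $c>0$ such that, with probability tending to one over the tables, $\langle|A|\rangle\ge cN$ for all $T\ge2$.*

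*Proof.* Let $V$ be the span of the possible tables. Let $e_\mu\ne0$ be the projection of the $\mu$th unit vector on $V$. Then $U_{ij}=\alpha_{ij}\cdot k_j$, where $k=(k_1,k_2)\in V^2$ starts at zero and changes by $-w_t(e_{\mu_1},e_{\mu_2})$. Let $g_j$ be the sum of $\alpha_{ij}$ over the agents using strategy $j$, and let $g=(g_1,g_2)$.

For independent random tables $\alpha,\alpha'$, the function
$$\mathbb E\max(\alpha\cdot k_1,\alpha'\cdot k_2)=\tfrac12\mathbb E|\alpha\cdot k_1-\alpha'\cdot k_2|$$
is a norm on $V^2$. The law of large numbers thus gives $g\cdot k=\sum_i\max_jU_{ij}\ge c'N|k|$, simultaneously for all $k$. Now $k$ lies in the span of the vectors $(e_{\mu_1},e_{\mu_2})$ of positive probability. So if $k\ne0$, one of them has $|A|=|g\cdot(e_{\mu_1},e_{\mu_2})|\ge c''N$. Finally, $k$ cannot vanish at two consecutive times. ∎

The Proposition includes the game without errors. It leaves two questions:

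1. Do the crowds survive private errors?
2. If not, how efficient is the population when the errors are rare?

**Theorem 1.** *Assume private errors satisfying (2), with arbitrary $N,D,s$ and an arbitrary signal rule. Let $T\ge Ns\ln(2NT+1)$. Put $\mathcal V=\langle|A|\rangle^2$ for the step payoff and $\mathcal V=\langle A^2\rangle$ for the linear payoff. There are absolute constants $c,C>0$ such that*
$$c\,\epsilon N\le\mathcal V\le C\left(\frac{\ln(e/\epsilon)}{\epsilon^2}\,N+H_0\right). \tag{4}$$

The population loses $w_tA(t)$ in each step, so in both cases (4) bounds its mean loss. Some bias term is needed, since all strategies might favor the same side.

For the second question, put $Z=A/\sqrt N$ and $w_t=\chi(Z(t))$. We call $\chi$ *admissible* if it is odd and nondecreasing, satisfies $0<\chi(z)\le1$ for $z>0$, and is either continuous or equal to $\operatorname{sgn}$. The response of the payoff to one decision is measured by
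$$\chi_N'(z)=\frac{\sqrt N}4\Big[\chi\Big(z+\frac2{\sqrt N}\Big)-\chi\Big(z-\frac2{\sqrt N}\Big)\Big].$$

**Theorem 2.** *Take a symmetric population with $s=2$ and fixed $D$, independent uniform signals, an admissible $\chi$, and independent reversals of fixed probability $\epsilon\in(0,1/2)$. Put*
$$v=4\epsilon(1-\epsilon),\qquad \kappa=\frac{1+v}2=1-\frac{(1-2\epsilon)^2}2 .$$
*If $N\to\infty$ and $T/N\to\tau\in[1,\infty)$, then*
$$\big|\langle Z\chi(Z)\rangle-\kappa\,\langle\chi_N'(Z)\rangle\big|\le\frac3{\sqrt{v\tau}}+o(1), \tag{5}$$
*where $o(1)$ tends to zero in probability over the tables.*

As $\tau\to\infty$, Eq. (5) takes the form of the integration by parts formula for a Gaussian of variance $\kappa$. It is asserted only for the function $\chi$ that defines the game. For the step payoff it reads $\langle|A|\rangle\simeq\frac12\kappa N\langle\mathbf 1_{|A|=1}\rangle$, so the loss is fixed by the frequency of games decided by one vote.

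**Corollary.** *In the setting of Theorem 2, let $w_t$ be $A(t)$ cut off at $\pm B\sqrt N$, with $B\ge1$. Its mean loss is the truncated volatility $\sigma_B^2=\langle\min(A^2,B\sqrt N|A|)\rangle$. As $N\to\infty$ and then $\tau\to\infty$,*
$$\kappa(1-B^{-2})-o(1)\le\sigma_B^2/N\le\kappa+o(1). \tag{6}$$

*Proof.* Rescaling the payoff does not change the play, so take $\chi(z)=\max(-1,\min(1,z/B))$. Then $\sigma_B^2/N=B\langle Z\chi(Z)\rangle$. We have $0\le B\chi_N'\le1$, and $B\chi_N'(z)=1$ for $|z|\le B-2/\sqrt N$. Markov's inequality gives
$$1-\frac{\sigma_B^2/N}{(B-2/\sqrt N)^2}\le B\langle\chi_N'\rangle\le1 .$$
Now use (5) and $\kappa\le1$. ∎

For coin tossers, $\sigma_B^2/N$ tends to the standard Gaussian measure of $[-B,B]$, which exceeds $0.68$. The agents therefore beat coin tossing for every $0<\epsilon\le0.1$. At $\epsilon=0$, in contrast, the Proposition shows that $\sigma_B^2/N$ diverges with $N$.

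## IV. History Space Analysis

If agent $i$ uses strategy $j$ at time $t$, its *regret* in that step is
$$R_i(t)=\max_lU_{il}(t+1)-U_{ij}(t+1)\in[0,2|w_t|].$$
Put $R_i=\sum_{t<T}R_i(t)$ and $\mathcal R=\sum_iR_i$. Let $\Phi=\sum_i(\max_jU_{ij}-s^{-1}\sum_jU_{ij})\ge0$. Summing the increments of $\Phi$ gives
$$\sum_{t<T}w_tA(t)=\mathcal R-\Phi(T)+\sum_{t<T}w_t\Omega(t). \tag{7}$$

To estimate $\mathcal R$ we cut the feedback. A *history* is a sequence $x=(x_t)_{t<T}$ of odd integers in $[-N,N]$. In the *prescribed game* with history $x$, the signals and payoffs are computed from $x_t$ in place of $A(t)$. Given $\omega$, its agents are independent. The real game has $A=x$ exactly when the decisions in the prescribed game sum to $x_t$ for every $t<T$, and the two games then coincide.

We use the Kolmogorov–Rogozin inequality [17]: a sum of independent signs, the $i$th taking each value with probability at least $\epsilon_i$, has no atom above $C(\sum_i\epsilon_i)^{-1/2}$. By (2) and Hölder's inequality, any group of at least $N/3$ agents has $\sum_i\epsilon_i\ge\epsilon N/6$. Given the past, the sum of its decisions therefore has no atom above
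$$Q=C/\sqrt{\epsilon N}.$$

**Lemma 1.** *Let $X_i(x)$ be a bounded function of $x$, $\omega$ and the private randomness of agent $i$. Suppose that $\mathbb E[e^{X_i(x)}\mid\omega]\le1$ for all $i$ and $x$. Then for $0<\gamma\le1$,*
$$\mathbb E\sum_iX_i(A)\le2\gamma\,\mathbb E\sum_{t<T}|A(t)|+2T\ln(3Q/\gamma). \tag{8}$$

*Proof.* Split the agents into two groups of size at least $N/3$, and let $I$ be one of them. Condition on $\omega$ and on all the randomness of $I$. For $A=x$ to hold, the other group must produce a specified sum at every step of the prescribed game. This has probability at most $Q^T$. Hence
$$\mathbb E\exp\Big(\sum_{i\in I}X_i(A)-\gamma\sum_t|A(t)|\Big)\le Q^T\sum_xe^{-\gamma\sum_t|x_t|}\le(3Q/\gamma)^T .$$
Apply Jensen's inequality, and add the results for the two groups. ∎

**Lemma 2.** *In any prescribed game with the step or linear payoff, and for all $\lambda>0$,*
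$$\mathbb E[e^{\lambda R_i}\mid\omega]\le(2NT+1)^{s/2}\exp\Big(8\lambda^2\epsilon_i^{-2}\sum_{t<T}w_t^2\Big).$$

*Proof.* Condition also on the priority orders. The increments $u(t)=-w_ta_i(t)$ of $U=U_i$ are independent. Let $J_t(U)$ be the maximal coordinate of $U$ selected by the priority order of time $t$. Define
$$Y_t=\big(u(t)-\mathbb Eu(t)\big)_{J_t(U(t+1))}.$$

First read time forwards. Given $U=U(t)$, let $u'$ be an independent copy of $u=u(t)$. Since $J_t(U+u')$ is independent of $u$ and has the law of $J_t(U+u)$,
$$\mathbb EY_t=\mathbb E\big[\max_l(U+u)_l-(U+u)_{J_t(U+u')}\big].$$
The bracket is nonnegative. Let $j=J_t(U)$. With probability at least $\epsilon_i$ we have $u'_j=|w_t|$. In that case $J_t(U+u')=j$, and the bracket equals $R_i(t)$.

Thus $\epsilon_iR_i(t)-Y_t$ has nonpositive conditional mean. It lies in an interval of length $5|w_t|$. Hoeffding's lemma gives, for $\theta>0$,
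$$\mathbb E\,e^{2\theta(\epsilon_iR_i-\sum_tY_t)}\le e^{\frac{25}2\theta^2\sum_tw_t^2}.$$

Now read time backwards. There are at most $(2NT+1)^s$ possible values $z$ of $U(T)$. For each one, define $Y_t^z$ by replacing $U(t+1)$ with $z-\sum_{t<t'<T}u(t')$. Given the later increments, $Y_t^z$ has mean zero and lies in an interval of length $2|w_t|$. Since $Y_t=Y_t^{U(T)}$,
$$\mathbb E\,e^{2\theta\sum_tY_t}\le\sum_z\mathbb E\,e^{2\theta\sum_tY_t^z}\le(2NT+1)^se^{2\theta^2\sum_tw_t^2}.$$
Combine the two bounds by Cauchy–Schwarz, with $\theta=\lambda/\epsilon_i$. ∎

*Proof of Theorem 1.* Put $K=N\epsilon^{-2}\ln(e/\epsilon)$. Apply Lemma 1 with $\gamma=\epsilon/(4\sqrt N)$, taking $X_i$ to be $\lambda R_i$ minus the logarithm of the bound in Lemma 2. The assumption on $T$ gives
$$\frac{\mathbb E\mathcal R}T\le\frac{8\lambda N}{\epsilon^2}\langle w^2\rangle+\frac{\epsilon}{2\lambda\sqrt N}\langle|A|\rangle+\frac{C\ln(e/\epsilon)}\lambda . \tag{9}$$
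For the step payoff take $\lambda=\epsilon^2\sqrt K/N$. Equations (7) and (9) give
$$\langle|A|\rangle\le\tfrac12\langle|A|\rangle+C\sqrt K+\sqrt{N+H_0}.$$
For the linear payoff take $\lambda=\epsilon^2/(32N)$. They give
$$\mathcal V\le\tfrac14\mathcal V+\big(16\sqrt K+\sqrt{N+H_0}\big)\sqrt{\mathcal V}+CK .$$
Both imply the upper bound in (4).

For the lower bound, $A(t)$ is odd and has no atom above $Q$. So $|A(t)|>1/(4Q)$ with probability at least $1/2$. ∎

## V. Payoff Space Analysis

We now prove Theorem 2 by evaluating the terms of (7). We first express the regret through the density of agents near a tie, and then compute that density.

The *type* of agent $i$ is $\xi_i=(\alpha_{i1}-\alpha_{i2})/2$. The probabilities $p_\xi>0$ of the possible types satisfy
$$p_\xi=p_{-\xi},\qquad \sum_\xi p_\xi(\xi^\mu)^2=\tfrac12 .$$
The type frequencies converge in probability and $\Omega^\mu/\sqrt N$ is tight. It therefore suffices to treat a deterministic sequence of possible populations whose frequencies tend to $p_\xi$ and which has $\Omega^\mu=O(\sqrt N)$.

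Constants $c,C$ may now depend on this sequence and on $D,\epsilon,\chi,\tau$. They do not depend on $N$, or on the parameters $\delta$ and $\lambda$ below. We always take $N$ large after fixing these parameters. The notation $o_P$ refers to convergence in probability.

Put $m=1-2\epsilon$, so that $v=1-m^2$. Write $a_{ij}=m\alpha_{ij}^{\mu}+\eta_{ij}$ and $\eta_i=(\eta_{i1}-\eta_{i2})/2$. Let $\mathcal F_t$ contain the past and the signal and priority orders of step $t$, but not its errors. Given $\mathcal F_t$, the $\eta_{ij}$ are independent and centered, with variance $v$. The payoff difference $q_i=(U_{i1}-U_{i2})/2$ obeys
$$q_i(t+1)=q_i(t)-w_t\zeta_i(t),\qquad \zeta_i=m\xi_i^{\mu}+\eta_i\in\{0,\pm1\}. \tag{10}$$
Let $y_i=1$ or $-1$ according as the agent uses its first or second strategy. Then
$$y_iq_i=|q_i|,\qquad \Phi=\sum_i|q_i|,\qquad R_i(t)=|q_i(t+1)|-y_i(t)q_i(t+1).$$

### A. Visits to ties

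Fix $0<\delta<1$ and put $\ell=\delta\sqrt N$. Define
$$g(q)=\mathbf 1_{|q|\le1}+\ell^{-1}\mathbf 1_{|q|\le\ell},\qquad G_i=\sum_{t<T}g(q_i(t)).$$
Since $|w_t|\le1$, we have $R_i(t)\le2g(q_i(t))$.

By the bound on atoms, there is $w_*>0$ such that $\mathbb P(|w_t|\ge w_*\mid\mathcal F_t)\ge3/4$. Let $n=\lceil N^{1/4}\rceil$. Call a history *active* if every $n$ consecutive steps include at least $n/2$ with $|w_t|\ge w_*$. By Azuma's inequality, the real history is inactive with probability at most $Te^{-n/8}$. This event contributes negligibly to all expectations below.

In a prescribed game, with the signals fixed, $q_i$ has independent increments. The characteristic function $\phi$ of $q_i(u)-q_i(t)$ satisfies
$$|\phi(\theta)|=\prod_{t\le t'<u}\big(1-v\sin^2(\theta w_{t'}/2)\big). \tag{11}$$
If the history is active and $r=u-t\ge n$, it follows that
$$|\phi(\theta)|\le e^{-cr\theta^2}\qquad(|\theta|\le\pi). \tag{12}$$

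Esseen's inequality [17] states that a random variable with characteristic function $\phi$ falls in any interval of length $1/\Theta$ with probability at most $C\Theta^{-1}\int_{-\Theta}^\Theta|\phi|$. Taking $\Theta=1$ gives $\mathbb E[g(q_i(u))\mid q_i(t)]\le C/\sqrt r$. Hence, for any fixed set $I$ of times in $[t,T)$,
$$\mathbb E\Big[\sum_{u\in I}g(q_i(u))\,\Big|\,q_i(t)\Big]\le C\big(n+\sqrt{|I|}\big). \tag{13}$$

**Lemma 3.** *For every fixed $\lambda\ge1$, all prescribed games with active histories satisfy*
$$\mathbb E\big[e^{\lambda G_i/\sqrt N}\,\big|\,\omega\big]\le e^{C\lambda^2}. \tag{14}$$
*In the real game,*
$$\mathbb E\sum_{t<T}|Z(t)|\le CN,\qquad \mathbb E\sum_iG_i\le CN^{3/2},\qquad \mathbb E\max_{t\le T}\Phi(t)\le CN^{3/2}. \tag{15}$$

*Proof.* We use Khas'minskii's argument [18]. Cut time into $O(\lambda^2)$ blocks of length at most $cN/\lambda^2$, and put $g_u=\lambda g(q_i(u))/\sqrt N\le1$. By (13), for small $c$, the sum of $g_u$ from any time to the end of its block has conditional mean at most $1/4$.

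Within a block, bound $\exp(\sum g_u)$ by $\prod(1+2g_u)$ and expand. Successive conditioning shows that the terms of degree $k$ have total mean at most $2^{-k}$. Each block thus contributes a factor of at most 2, which proves (14).

Apply Lemma 1 with $X_i=\mathbf 1_{\rm active}G_i/\sqrt N-C$ and $\gamma=\chi(1)/(8\sqrt N)$. This gives
$$N^{-1/2}\,\mathbb E\sum_iG_i\le\tfrac14\chi(1)\,\mathbb E\sum_t|Z(t)|+CN .$$
On the other hand, (7) and $z\chi(z)\ge\chi(1)(|z|-1)$ give
$$\chi(1)\,\mathbb E\sum_t|Z(t)|\le2N^{-1/2}\,\mathbb E\sum_iG_i+CN .$$
The first two bounds in (15) follow. The third follows from (7) and $w_tA(t)\ge0$, which give
$$\max_{t\le T}\Phi(t)\le\mathcal R+\sum_{t<T}|\Omega(t)|. \tag{16}$$
∎

### B. From ties to a smooth density

Let $\rho\ge0$ be a smooth even function of integral one, supported in $[-1,1]$. Put $\rho_\ell(q)=\rho(q/\ell)/\ell$ and
$$c_i(t)=w_t^2\Big[\frac v2+m^2\big(\xi_i^{\mu(t)}\big)^2\Big],\qquad \mathcal R^\delta=\sum_i\sum_{t<T}c_i(t)\rho_\ell(q_i(t)).$$

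**Lemma 4.** $\displaystyle\lim_{\delta\to0}\limsup_{N\to\infty}N^{-3/2}\,\mathbb E|\mathcal R-\mathcal R^\delta|=0$.

*Proof. Step 1: most times are free of lattice effects.* For continuous $\chi$, call a time $u$ *good* if $u\ge n$ and
$$\sum_{u-n\le t<u}\sin^2(\theta w_t/2)\ge\ln^2N\qquad\text{for all }1\le|\theta|\le1/\delta .$$
For the step payoff call every time good. A history is *regular* if it is active and at most $\delta T$ times are not good.

We claim that the real history is regular with probability tending to one. Only continuous $\chi$ needs proof. Fix $B$ and put $\bar Z_t=\mathbb E[Z(t)\mid\mathcal F_t]$. The conditional law of $Z(t)-\bar Z_t$ tends to a centered Gaussian of variance $v$, uniformly in the state. Since $\chi$ is continuous and not constant, compactness gives
$$\mathbb E[\sin^2(\theta w_t/2)\mid\mathcal F_t]\ge c(B,\delta)>0\qquad\text{if }|\bar Z_t|\le B,\ \ 1\le|\theta|\le1/\delta .$$

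Apply Azuma's inequality to each window of $n$ steps and each $\theta$ in a grid of mesh $1/N$. With probability tending to one, every $u\ge n$ is good unless $|\bar Z_t|>B$ at more than half of the preceding $n$ steps. There are at most $2\#\{t:|\bar Z_t|>B\}$ such exceptions. By (15) their mean number is at most $CT/B$. As $B$ is arbitrary, the claim follows.

*Step 2: cancellation in a prescribed game.* Fix a regular history, the signals and an agent $i$. Let $f_u(q)=\mathbb E[R_i(u)\mid q_i(u)=q]$. Given $w_u\zeta_i(u)=a>0$, the mean regret is $2(a-q)$ for $0<q<a$, is $a$ at $q=0$, and vanishes elsewhere. Its integral is $a^2$. The case $a<0$ is symmetric. Therefore
$$\int f_u=w_u^2\,\mathbb E\zeta_i(u)^2=c_i(u).$$
The function $h_u=f_u-c_i(u)\rho_\ell$ has integral zero, support in $[-\ell,\ell]$ and total variation at most $C$. It also satisfies $|h_u|\le Cg$.

We claim that for good $u$ and $r=u-t\ge n$,
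$$\big|\mathbb E[h_u(q_i(u))\mid q_i(t)]\big|\le C\big(\ell/r+\delta/\sqrt r\big). \tag{17}$$
For continuous $\chi$, Eqs. (11), (12) and goodness give
$$\int_{-1/\delta}^{1/\delta}|\phi|\le C/\sqrt r,\qquad \int_{-1/\delta}^{1/\delta}|\theta\phi(\theta)|\,d\theta\le C/r .$$
By the first bound and Esseen's inequality, each interval of length $\delta$ has probability at most $C\delta/\sqrt r$.

Let $V$ be an independent variable with density proportional to $(\sin(x/4)/x)^4$. It has $\mathbb E|V|<\infty$, and its characteristic function vanishes outside $[-1,1]$. Any fixed point lies between $q_i(u)$ and $q_i(u)+\delta V$ with probability at most $C\delta/\sqrt r$. Integrating against the variation of $h_u$, we see that adding $\delta V$ changes the mean in (17) by at most $C\delta/\sqrt r$. By the second bound, the density of $q_i(u)+\delta V$ has derivative at most $C/r$ in absolute value. Since $\int h_u=0$, Eq. (17) follows.

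For the step payoff, $q_i$ is an integer and $\sum_{q\in\mathbb Z}f_u(q)=c_i(u)$. Thus $\sum_{q\in\mathbb Z}h_u(q)=O(1/\ell)$. By (12) and Fourier inversion, the atoms of $q_i(u)$ are $O(r^{-1/2})$ and their successive differences are $O(1/r)$. This again gives (17).

*Step 3: summation.* The left side of (17) is also at most $C/\sqrt r$, and $\min(\ell/r,r^{-1/2})\le\ell^{1/2}r^{-3/4}$. Sum over the good times with $r\ge n$, and use (13) for the others. This gives
$$\Big|\mathbb E\Big[\sum_{t\le u<T}h_u(q_i(u))\,\Big|\,q_i(t)\Big]\Big|\le C\sqrt{\delta N}.$$
Use $(\sum_th_t)^2\le2\sum_th_t\sum_{u\ge t}h_u$ and (13) once more. We obtain $\mathbb E(\sum_th_t(q_i(t)))^2\le C\sqrt\delta\,N$. The martingale $\sum_t[R_i(t)-f_t(q_i(t))]$ has variance $O(\sqrt N)$, also by (13). Hence the error
$$E_i=R_i-\sum_tc_i(t)\rho_\ell(q_i(t))$$
satisfies $\mathbb EE_i^2\le C\sqrt\delta\,N$.

*Step 4: return to the real game.* Fix $\lambda\ge1$. Since $|E_i|\le CG_i$, Eq. (14) gives $\mathbb Ee^{\lambda|E_i|/\sqrt N}\le e^{C\lambda^2}$ for active histories. For regular histories, the inequality $e^x\le1+xe^x$ and Cauchy–Schwarz improve this to $1+\delta^{1/4}e^{C\lambda^2}$. This is at most 2 for small $\delta$.

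Apply Lemma 1 with $\gamma=N^{-1/2}$ and
$$X_i=\mathbf 1_{\rm active}\,\lambda|E_i|/\sqrt N-\ln2-C\lambda^2\,\mathbf 1_{\rm not\ regular}.$$
By (15) and Step 1, $\limsup_NN^{-3/2}\mathbb E\sum_i|E_i|\le C/\lambda$ for all small $\delta$. Let $\delta\to0$ and then $\lambda\to\infty$. ∎

### C. The impact of an agent's own errors

From now on we work in the real game. An error in the strategy being used changes the attendance, whereas an error in the idle strategy does not. This asymmetry pulls $q_i$ towards zero. Put
$$\beta_t=\mathbb E[\chi_N'(Z(t))\mid\mathcal F_t],\qquad b_t=\frac{v\beta_t}{2\sqrt N}.$$

**Lemma 5.** *We have $0\le\beta_t\le C$. The mean $\mathbb E[w_t\eta_{ij}\mid\mathcal F_t]$ equals $2b_t+O(1/N)$ if agent $i$ uses strategy $j$, and is zero otherwise. Moreover,*
$$\mathbb E[w_t^2\eta_i\eta_{i'}\mid\mathcal F_t]=\tfrac v2\,\mathbb E[w_t^2\mid\mathcal F_t]\,\mathbf 1_{i=i'}+O(N^{-1/2}).$$

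*Proof.* All expectations are conditional on $\mathcal F_t$. The error of an idle strategy is independent of $w_t$. For the strategy in use, let $A'$ be the sum of the other agents' decisions. For even $x$ put
$$J(x)=\chi\big((x+1)/\sqrt N\big)-\chi\big((x-1)/\sqrt N\big)\ge0 .$$
Then $\sum_xJ(x)\le2$, and
$$\mathbb E[w_t\eta_{ij}]=\tfrac v2\,\mathbb EJ(A'),\qquad \beta_t=\tfrac{\sqrt N}4\,\mathbb E[J(A+1)+J(A-1)].$$
The characteristic function of $A'$ has modulus $(1-v\sin^2\theta)^{(N-1)/2}$. Its atoms are therefore $O(N^{-1/2})$, and their successive differences are $O(1/N)$. Since $A\pm1$ differs from $A'$ by an independent shift of size at most 2, we get $\beta_t=\frac12\sqrt N\,\mathbb EJ(A')+O(N^{-1/2})$. The first two assertions follow.

Changing the errors of two agents shifts $A$ by at most 4. The function $\chi^2$ has total variation at most 2, and the sum of the remaining decisions has atoms $O(N^{-1/2})$. So conditioning on these errors changes the mean of $w_t^2$ by $O(N^{-1/2})$. This gives the last assertion. ∎

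Define
$$M_i(t)=-\sum_{u<t}\big(w_u\eta_i(u)-b_uy_i(u)\big),\qquad k_\mu(t)=-\sum_{u<t}w_u\mathbf 1_{\mu(u)=\mu}.$$
The vector $k$ corresponds to the payoff space coordinates of Ref. [4]. Equation (10) becomes
$$q_i(t)=M_i(t)-\sum_{u<t}b_uy_i(u)+m\,\xi_i\cdot k(t). \tag{18}$$
By Lemma 5, $M_i$ differs from a martingale by $O(1)$ over $O(N)$ steps.

Introduce the common clock
$$\Lambda_t=\frac v{2N}\sum_{u<t}\mathbb E[w_u^2\mid\mathcal F_u].$$
Its increments lie in $[c/N,\,1/(2N)]$, so $\Lambda_T\le\tau$. Continue the game until the clock passes $\tau$. Define $W_i\in C[0,\tau]$ by $W_i(\Lambda_t)=M_i(t)/\sqrt N$ and linear interpolation.

Vector martingales converge to Brownian motion if their jumps tend uniformly to zero and their predictable covariances tend to those of Brownian motion [19]. By Lemma 5, $(W_i,W_{i'})$ thus converges to two independent Brownian motions, along any sequence of pairs $i\ne i'$.

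It follows that the average of any bounded continuous functional of $W_i$ over a type converges in mean square. So the empirical law of each type converges in probability to the law of a Brownian motion $W$. In terms of the bounded Lipschitz metric,
$$\Delta_N=\max_\xi\sup_F\Big|\frac1N\sum_{i:\,\xi_i=\xi}F(W_i)-p_\xi\,\mathbb EF(W)\Big|\quad\text{satisfies}\quad\mathbb E\Delta_N\to0. \tag{19}$$
Here $F$ ranges over all functionals that are bounded by 1 and 1-Lipschitz in the supremum norm.

### D. Removal of the common force

We next show that the last term of (18) can be dropped on the scale $\sqrt N$. Put
$$\delta_N=\max\big((\mathbb E\Delta_N)^{1/2},N^{-1/4}\big),\qquad L=\delta_N\sqrt N,\qquad S(q)=\max(-1,\min(1,q/L)).$$
Define comparison processes, driven by the same noise, by
$$\tilde q_i(t)=M_i(t)-\sum_{u<t}b_u\tilde y_i(u),\qquad \tilde y_i=S(\tilde q_i).$$

For a given sequence $(b_u)$, the map from $M_i$ to $\tilde q_i$ is odd and 2-Lipschitz in the supremum norm. Indeed, $z=\tilde q_i-M_i$ evolves by $z\mapsto z-b_uS(z+M_i)$. This map is nondecreasing in $z$, because $b_u\le L$, and it is nonincreasing in $M_i$. By induction, inputs at distance at most $a$ give values of $z$ at distance at most $a$.

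Thus $\tilde q_i(t)/\sqrt N=\Gamma_t(W_i)$, where the random functional $\Gamma_t$ is odd, 2-Lipschitz and the same for all agents. Because (19) is uniform in $F$, it applies to such random functionals. Let $f$ be a function of the type with $|f|\le1$, and let $F:\mathbb R\to\mathbb R$ have bound and Lipschitz constant at most $\|F\|$. Then for all $t\le T$,
$$\Big|\frac1N\sum_if(\xi_i)F\Big(\frac{\tilde q_i(t)}{\sqrt N}\Big)-\sum_\xi p_\xi f(\xi)\;\mathbb E_WF(\Gamma_t(W))\Big|\le C\|F\|\Delta_N , \tag{20}$$
where $\mathbb E_W$ averages over an independent $W$ only. Also, Doob's inequality and Lemma 5 give
$$\mathbb E\max_{t\le T}|\tilde q_i(t)|\le2\,\mathbb E\max_{t\le T}|M_i(t)|\le3\sqrt{vT}. \tag{21}$$

**Lemma 6.** *Let $d=q-\tilde q\in\mathbb R^N$, with Euclidean norm $|d|$. Then $\langle\min(1,|d|/N)\rangle\to0$.*

*Proof.* Let $P$ be the orthogonal projection on the span of the vectors $\xi^\mu=(\xi_i^\mu)_i$. Each type has frequency bounded below, so the nonzero eigenvalues of their Gram matrix are at least $cN$. Hence
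$$|Px|\le CN^{-1/2}\sum_\mu|\xi^\mu\cdot x|\qquad(x\in\mathbb R^N).$$
With (15) and (21), this gives $\mathbb E\max_{t\le T}|Pd|\le CN$.

We have $\mathbb E[A(t)\mid\mathcal F_t]=\Omega^{\mu(t)}+m\,\xi^{\mu(t)}\cdot y(t)$, and $\mu(t)$ is uniform and independent of $y(t)$. So (15) gives $\mathbb E\sum_t|\xi^\mu\cdot y|\le CN^{3/2}$ for each $\mu$. Equation (20) gives $|\xi^\mu\cdot\tilde y|\le CN\Delta_N/\delta_N$. Consequently
$$\sum_{t<T}|P(y-\tilde y)|=o_P(N^{3/2}). \tag{22}$$

We first bound $d^\perp=d-Pd$. By (18), its increment is $-b_t(1-P)(y-\tilde y)$. Moreover,
$$d_i(y_i-\tilde y_i)\ge-L, \tag{23}$$
because $q_i(y_i-\tilde y_i)\ge0$ and $\tilde q_iS(\tilde q_i)\ge|\tilde q_i|-L$. The increment of $|d^\perp|^2$ is therefore at most
$$2b_t\big(NL+|Pd|\,|P(y-\tilde y)|\big)+4b_t^2N .$$
Summing, and using $b_t\le C/\sqrt N$ and (22), we obtain
$$\max_{t\le T}|d^\perp|=o_P(N). \tag{24}$$

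It remains to bound $Pd$. Fix $r_0>0$, and consider a time at which $\max_i|(Pd)_i|=r\sqrt N$ with $r\ge r_0$. The coordinate $(Pd)_i$ is a linear function of $\xi_i$, and the set of types is symmetric. So all agents of some type $\xi$ have $(Pd)_i=r\sqrt N$.

By (24), all but $o_P(N)$ of these agents have $|d_i^\perp|\le r_0\sqrt N/4$, and hence $d_i\ge\frac34r\sqrt N$. If in addition $|\tilde q_i|\le r_0\sqrt N/2$, then $q_i>0$ and $y_i=1$. Apply (20) to the indicator of this type and to
$$F(x)=\big(1-S(x\sqrt N)\big)\big(1-2|x|/r_0\big)_+ ,$$
which has $\|F\|=O(1/\delta_N)$. Since $\Gamma_t$ is odd and 2-Lipschitz,
$$\mathbb E_WF(\Gamma_t(W))=\mathbb E_W\big(1-2|\Gamma_t(W)|/r_0\big)_+\ge\tfrac12\,\mathbb P\big(\|W\|_\infty\le r_0/8\big)>0 .$$
Use (23) for all the other agents. With probability tending to one, we find that at all such times
$$c(r_0)\,rN^{3/2}\le d\cdot(y-\tilde y)\le rN\,|P(y-\tilde y)|+2\sqrt N\,|d^\perp| .$$
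By (24), this forces $|P(y-\tilde y)|\ge\frac12c(r_0)\sqrt N$. By (22), there are only $o_P(N)$ such times. At all other times $|Pd|\le r_0N$. Since $r_0$ is arbitrary, the lemma follows. ∎

### E. Proof of Theorem 2

For fixed $\delta$, the quantity $\sqrt N\rho_\ell(q)$ is a bounded Lipschitz function of $q/\sqrt N$. Lemma 6 therefore lets us replace $q_i$ by $\tilde q_i$ in $\mathcal R^\delta$. Equation (20) then lets us replace $(\xi_i^\mu)^2$ by $1/2$. Since $v+m^2=1$,
$$\mathbb E\mathcal R^\delta=\frac12\,\mathbb E\sum_{i,t}w_t^2\rho_\ell(\tilde q_i(t))+o(N^{3/2}). \tag{25}$$

Let $\psi$ be the even function with $\psi''=2\rho_\ell$ and $\psi(0)=0$. Then $0\le\psi(q)\le|q|$, and $\psi'(q)=\operatorname{sgn}q$ for $|q|\ge\ell$. For fixed $\delta$ we have $\psi''=O(N^{-1/2})$ and $\psi'''=O(1/N)$. Taylor's formula and Lemma 5 give
$$\mathbb E\psi(\tilde q_i(T))=\sum_{t<T}\mathbb E\Big[\frac v2w_t^2\rho_\ell(\tilde q_i)-b_t\tilde y_i\psi'(\tilde q_i)\Big]+O_\delta(1). \tag{26}$$
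Both terms in the bracket are proportional to $v$. This is why the effect persists when the errors are rare.

The product $\tilde y_i\psi'(\tilde q_i)$ lies in $[0,1]$ and equals 1 unless $|\tilde q_i|<\ell$. In that case either $|q_i|\le2\ell$ or $|d_i|>\ell$. By (15), applied with $2\delta$, and by Lemma 6, the mean number of such pairs $(i,t)$ is at most $C\delta N^2+o(N^2)$.

Now sum (26) over $i$ and insert it in (25). Use (21) and Lemma 4, and let $\delta\to0$ after $N\to\infty$. The result is
$$\mathbb E\mathcal R=\frac{\sqrt N}2\sum_{t<T}\mathbb E\beta_t+\mathcal E+o(N^{3/2}),\qquad 0\le\mathcal E\le3N\sqrt{T/v}. \tag{27}$$

For the last term of (7), write $\Omega(t)=\Omega^{\mu(t)}+\frac12\sum_{i,j}\eta_{ij}$. Lemma 5 gives
$$\mathbb E\sum_{t<T}w_t\Omega(t)=\frac{v\sqrt N}2\sum_{t<T}\mathbb E\beta_t-\mathbb E\sum_\mu k_\mu(T)\Omega^\mu+O(N).$$
Averaging (18) over a type and using (15) and (21) shows that $\mathbb E|\xi\cdot k(T)|\le C\sqrt N$. Each possible table $\alpha$ is itself a type, that of the pair $(\alpha,-\alpha)$. So the vector $(\Omega^\mu)_\mu$, which has length $O(\sqrt N)$, lies in the span of the types. The term containing $k$ is therefore $O(N)$.

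Substituting in (7) and dividing by $T\sqrt N$ gives
$$\langle Z\chi(Z)\rangle-\kappa\langle\chi_N'(Z)\rangle=\frac{\mathcal E-\mathbb E\Phi(T)}{T\sqrt N}+o(1). \tag{28}$$
Since $\Phi\ge0$, the right side is at most $3/\sqrt{v\tau}+o(1)$.

For the opposite bound, Lemma 6 provides a deterministic $T'\le T$ with $T-T'=o(N)$ and $|d(T')|=o_P(N)$. Thus
$$\Phi(T')\le\sum_i|\tilde q_i(T')|+o_P(N^{3/2}).$$
The variables $\Phi(T')/N^{3/2}$ are uniformly integrable, by (16). Indeed, $N^{-3/2}\sum_t|\Omega(t)|$ is bounded in $L^2$. By Lemma 4, $N^{-3/2}\mathcal R$ is approximated in $L^1$ by $N^{-3/2}\mathcal R^\delta$, which is at most $C/\delta$. Hence (21) gives
$$\mathbb E\Phi(T')\le3N\sqrt{vT}+o(N^{3/2}).$$

Equation (28) also holds for the horizon $T'$, and its right side is then at least $-3\sqrt{v/\tau}-o(1)$. Restoring the last $o(N)$ steps lowers the left side by at most $o(1)$, since $Z\chi(Z)\ge0$ and $\beta_t\le C$. As $v\le1$, this proves (5). ∎

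## VI. Conclusion

The effect of signal errors on a competing population depends on whether they are shared. With two common channels and a fixed set of signals, the imbalance remains proportional to $N$. Private errors that reach every strategy spread the cumulative payoffs apart, so that few agents switch together. In a population without a large bias, they leave fluctuations of order $\sqrt N$.

In the two-strategy game with exogenous signals and bounded payoffs, this spreading is balanced by each agent's impact on the outcome. Both effects are proportional to the error variance $v$. A small error rate lengthens the time needed in (5), but it hardly changes the final value in (6).

Theorem 2 takes $N\to\infty$ before $T/N\to\infty$, and we have not proved that these limits can be exchanged. We have also not determined the exact constant for $s>2$, for endogenous signals, for $D$ proportional to $N$, or for the linear payoff without a cutoff. With the step or linear payoff, Theorem 1 gives bounds in all of these cases.

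## References

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).

[3] N. F. Johnson, M. Hart and P. M. Hui, Physica A **269**, 1 (1999).

[4] K. H. Lee and K. Y. M. Wong, *Antipersistant Effects in the Dynamics of a Competing Population*, arXiv:cond-mat/0608716.

[5] A. Cavagna, J. P. Garrahan, I. Giardina and D. Sherrington, Phys. Rev. Lett. **83**, 4429 (1999).

[6] A. C. C. Coolen, J. A. F. Heimel and D. Sherrington, Phys. Rev. E **65**, 016126 (2001).

[7] K. Y. M. Wong, S. W. Lim and Z. Gao, Phys. Rev. E **71**, 066103 (2005).

[8] A. Cavagna, Phys. Rev. E **59**, R3783 (1999).

[9] K. F. Yip, T. S. Lo, P. M. Hui and N. F. Johnson, Phys. Rev. E **69**, 046120 (2004).

[10] M. Marsili and D. Challet, Phys. Rev. E **64**, 056138 (2001); arXiv:cond-mat/0102257, Eqs. (30)–(32).

[11] A. Kalai and S. Vempala, J. Comput. Syst. Sci. **71**, 291 (2005).

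[12] L. Devroye, G. Lugosi and G. Neu, *Prediction by random-walk perturbation*, in Proc. 26th Conference on Learning Theory (2013).

[13] D. Fudenberg, D. K. Levine and W. Pesendorfer, J. Econ. Theory **79**, 46 (1998).

[14] H. Föllmer, P. Protter and A. N. Shiryaev, Bernoulli **1**, 149 (1995).

[15] C. Kipnis, S. Olla and S. R. S. Varadhan, Commun. Pure Appl. Math. **42**, 115 (1989).

[16] A.-S. Sznitman, *Topics in propagation of chaos*, in Lecture Notes in Mathematics **1464** (Springer, 1991).

[17] V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975), Chap. III.

[18] R. Z. Khas'minskii, Theory Probab. Appl. **4**, 309 (1959).

[19] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986), Chap. 7, Theorem 1.4.
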